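# Unlabeled Sensing with Generic Algebraic Sensors: A Logarithmic Law and the Identifiability of Distributed MIMO Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a distributed MIMO radar, each transmit/receive pair observes an unlabeled list of delay-Doppler echoes, and the targets must be found by matching these lists. This paper studies how many targets can be identified in the worst case. The main result covers any sensor whose reading is an algebraic function of its position. We show that $n$ distinct algebraic functions of bounded degree, in a fixed number of variables, repeat a value only $\mathcal O(n\log n)$ times in total over any set of points with algebraically independent coordinates. Hence, if different targets give different functions, $\mathcal O(\log K)$ sensors in almost every position determine every set of $K$ targets from exact unlabeled readings.

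We apply this to a radar with $M_t$ transmitters, $M_r$ receivers, exact bistatic geometry and arbitrary path gains. Each target is assumed to return a nonzero, unshared echo on a fraction $\gamma>0$ of the paths. For fixed $\gamma<1/2$ and almost every antenna placement, the number of targets that exact echoes always identify is $\exp(\Theta(M_t+M_r))$, and no placement improves the order of the exponent. The exponential guarantee holds for every fixed $\gamma\le1$ and is attained in polynomial time in exact real arithmetic. On compact regions it is Lipschitz stable, with a non-explicit constant, when the echoes are separated in proportion to the error.

**Index Terms**

Distributed MIMO radar, identifiability, data association, ghost targets, unlabeled sensing, polynomial method.

## I. INTRODUCTION

A basic figure of merit of a multiple-input multiple-output (MIMO) radar is the number of targets that it can identify. With $M_t$ transmit and $M_r$ receive antennas that are collocated, the number of identifiable directions can be of order $M_tM_r$ [2]. With widely separated antennas [3], the obstacle is of another kind. Each transmit/receive (TX/RX) pair measures only the bistatic delay and Doppler shift of a target, and its echoes carry no labels. Matching echoes incorrectly across pairs produces ghost targets.

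In [1], Li and Petropulu gave a uniform recovery guarantee for distributed MIMO radar through the restricted isometry property of a block diagonal sensing matrix. That property requires every block to distinguish the grid points by itself, and it is noted in [1] that the analysis makes no use of the support shared by the blocks. However, two targets with the same delay and Doppler shift on a path produce identical columns in its block. In the continuous location-speed space such targets always exist, and only the other paths can separate them. This leaves open how many antennas are needed for a guarantee that is uniform over all target positions.

For distance measurements, the available worst-case results use a number of sensors linear in the number of targets $K$. In [4], $2K+1$ range sensors in the plane, no three collinear, are shown to exclude ghosts. Linear bounds for point sources and scatterers appear in [5], [6], and algebraic tests for matching arrival times are developed in [7].

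More is known for linear projections. Matoušek, Přívětivý and Škovroň [8] proved that $\mathcal O(\log K\log\log K)$ generic projections determine every set of $K$ points in the plane. Lester and Sørensen [9], using lemmas of Hair and Sahai, extended this to every dimension. These proofs turn a matching into a linear system whose determinant is a polynomial in the directions. Bistatic delays and Doppler shifts do not give such a system, and we know of no published sublinear worst-case bound for them.

This paper makes three contributions.

1. It proves a sharp $\mathcal O(n\log n)$ bound on coincidences among $n$ algebraic functions of bounded degree at generic points (Theorem 1). A logarithmic number of generic sensors therefore suffices for every measurement model of this kind, linear or not.
2. It shows that a generically placed radar identifies exponentially many targets from exact echoes, provided each target has a nonzero, unshared echo on a fixed fraction $\gamma$ of the paths (Theorem 2). No grid, far-field approximation or gain model is used. A stability result and a recovery algorithm are also given.
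3. It constructs ambiguous scenes for every placement (Theorem 3). For $\gamma<1/2$ they show that the exponent is proportional to the number of antennas $M_t+M_r$, even though there are $M_tM_r$ paths.

The proof differentiates each coincidence with respect to the sensor positions. The result resembles a two-query locally decodable code with curves in place of points. We extend the exponential lower bound for linear codes of that kind [11], [12] to curves, using the method of multiplicities [13]. A valuation and a heavy-child decomposition [14] then reduce several variables to one. Algebraic independence serves as general position also in [8], and a related $\mathcal O(n\log n)$ bound for unit distances in typical norms is proved in [10].

Section II collects the algebraic background, and Section III describes the signal model. The coincidence bound is developed in Section IV and applied to radar in Section V. Section VI gives the algorithm, Section VII the ambiguous scenes, and Section VIII the conclusions.

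## II. BACKGROUND ON ALGEBRAIC FUNCTIONS

We write $[M]\triangleq\{1,\dots,M\}$ and $(x)_+\triangleq\max(x,0)$. Logarithms are natural unless a base is shown.

*Definition 1:* Let $U\subset\mathbb R^k$ be open and connected. A real-analytic function $F:U\to\mathbb C$ is *algebraic of degree at most $\delta$* if $Q(\mathbf r,F(\mathbf r))\equiv0$ for some nonzero complex polynomial $Q(\mathbf r,y)$ of total degree at most $\delta$.

*Definition 2:* Points $\mathbf p_1,\dots,\mathbf p_M\in\mathbb R^k$ are *generic* if their $kM$ coordinates are algebraically independent over $\mathbb Q$.

Almost every $M$-tuple is generic. Besides Bézout's theorem and Puiseux expansions, we use three standard facts [16, Ch. VIII], [17, Ch. 5]. A *place* $\mathbb L\to\mathbb E\cup\{\infty\}$ is a homomorphism on a valuation ring of the field $\mathbb L$, with kernel its maximal ideal, extended by $\infty$ elsewhere.

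- **(F1)** If $s_1,\dots,s_M$ are algebraically independent over $\mathbb Q$ in a field of characteristic zero, the field has derivations $D_1,\dots,D_M$ with $D_is_j=\mathbf 1_{i=j}$. In characteristic zero, derivations extend uniquely to algebraic extensions.
- **(F2)** A homomorphism from a subring of $\mathbb L$ to an algebraically closed field $\mathbb E$ extends to a place. A place that is finite on a ring is finite on all elements integral over it.
- **(F3)** Let the domain $\mathcal R$ be integral over an integrally closed domain $\mathcal A$. If $\mathfrak n$ is a prime of $\mathcal R$ and $\mathfrak p_0\subset\mathfrak n\cap\mathcal A$ is a prime of $\mathcal A$, then some prime $\mathfrak p\subset\mathfrak n$ satisfies $\mathfrak p\cap\mathcal A=\mathfrak p_0$. Polynomial rings over valuation rings are integrally closed.

## III. SIGNAL MODEL

Consider transmitters $\mathbf t_1,\dots,\mathbf t_{M_t}$ and receivers $\mathbf r_1,\dots,\mathbf r_{M_r}$ at distinct sites of $\mathbb R^d$, $d\ge2$. A *state* $\theta=(\mathbf x,\mathbf v)$ consists of a location, other than an antenna site, and a velocity. Its *echo* on path $(ij)$ is the complex number

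$$
e_{ij}(\theta)\triangleq\|\mathbf t_i-\mathbf x\|+\|\mathbf r_j-\mathbf x\|+\mathrm i\left\langle\mathbf v,\frac{\mathbf t_i-\mathbf x}{\|\mathbf t_i-\mathbf x\|}+\frac{\mathbf r_j-\mathbf x}{\|\mathbf r_j-\mathbf x\|}\right\rangle.\tag{1}
$$

Up to known factors, the real part is the delay and the imaginary part is the Doppler frequency.

A *scene* is a finite set $X$ of states, called targets, with arbitrary unknown gains $\beta_{ij}(\theta)\in\mathbb C$. As in [1], the noiseless samples on path $(ij)$ have the form

$$
\mathbf z_{ij}=\sum_{\theta\in X}\beta_{ij}(\theta)\,\boldsymbol\psi_{ij}\big(e_{ij}(\theta)\big),\tag{2}
$$

where $\boldsymbol\psi_{ij}$ is the sampled waveform after delay and Doppler shift. They depend on the scene only through the *echo measure*, which places mass $\beta_{ij}(\theta)$ at $e_{ij}(\theta)$ for each target. Its support is the *echo list* $\mathcal E_{ij}$.

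Recovering the echo measure from (2) is a sparse recovery problem on a single path. For $K$ targets it has a unique solution whenever any $2K$ vectors $\boldsymbol\psi_{ij}(e)$ with distinct admissible $e$ are linearly independent. We assume that this step has been carried out, and study what the lists determine.

*Definition 3:* Let $0<\gamma\le1$ and $\eta\ge0$. A target is *$\eta$-clear* on a path if its gain is nonzero and its echo is at distance greater than $\eta$ from that of every other target. A scene is *$(\gamma,\eta)$-resolved* if each target is $\eta$-clear on at least $\gamma M_tM_r$ paths. When $\eta=0$ we say *clear* and *$\gamma$-resolved*.

The clear paths are unknown and may differ from target to target. On the other paths a target may fade or merge with other targets. Some such condition is necessary. A target whose echo is shared on every path can be deleted by transferring its gains to other targets, and $M_tM_r$ other targets are enough for this.

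Let $K^*(\gamma)$ be the largest $K$ such that any two $\gamma$-resolved scenes with at most $K$ targets and equal echo measures have the same targets.

## IV. THE COINCIDENCE BOUND FOR ALGEBRAIC SENSORS

### A. Two Counting Lemmas

*Lemma 1:* Let $\mathbb K$ be a field, $\kappa\ge1$ an integer and $V$ a nonempty finite set. For each $a\in V$, let $\mathbf b_a:\Gamma_a\to\mathbb K^M$ be a map on a nonempty set, with the following properties.

- For every polynomial $P$ of degree at most $l$, the function $P\circ\mathbf b_a$ vanishes identically or has at most $\kappa l$ zeros.
- There are $J_a\subset[M]$ and distinct points $\xi_{aj}\in\Gamma_a$, $j\in J_a$, such that $\mathbf b_a(\xi_{aj})$ differs from some point of $\bigcup_b\mathbf b_b(\Gamma_b)$ in coordinate $j$ and in no other.

Then $\min_a|J_a|\le6\kappa\log(2\kappa|V|)$.

*Proof:* The functions $P\circ\mathbf b_a$ with $\deg P\le l$ that vanish at $g$ given points form a space of dimension at most $(\kappa l+1-g)_+$. Indeed, if the dimension is $e\ge1$, some nonzero member vanishes at $e-1$ further points.

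Fix $m\ge0$. For $I\subset[M]$, let $\partial^I$ differentiate once in each variable of $I$. Let $\mathcal W_h$ be the space of multilinear polynomials $P$ of degree at most $m$ such that $\partial^IP\circ\mathbf b_a\equiv0$ for all $a$ and all $|I|<h$. Then $\dim\mathcal W_0=\sum_{h\le m}\binom Mh$ and $\mathcal W_{m+1}=0$.

Take $P\in\mathcal W_h$, $|I|=h$ and $j\in I\cap J_a$. The polynomial $\partial^{I\setminus\{j\}}P$ is affine in variable $j$. It vanishes at $\mathbf b_a(\xi_{aj})$ and at a second point differing only in that coordinate. Hence $\partial^IP$ vanishes at $\mathbf b_a(\xi_{aj})$.

Thus $\partial^IP\circ\mathbf b_a$ has $|I\cap J_a|$ prescribed zeros. These functions, over all $a$ and all $|I|=h$, determine $P$ modulo $\mathcal W_{h+1}$. Summing over $h$ gives

$$
\sum_{h\le m}\binom Mh\le\sum_{a\in V}\sum_{|I|\le m}\big(\kappa(m-|I|)+1-|I\cap J_a|\big)_+.\tag{3}
$$

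Multiply (3) by $2^{-m}$ and sum over $m\ge0$. The left side becomes $2(3/2)^M$. On the right side, with $l_0\triangleq\lceil g/\kappa\rceil$, use

$$
\sum_{l\ge0}2^{-l}(\kappa l+1-g)_+\le\sum_{l\ge l_0}2^{-l}\kappa(l-l_0+1)\le4\kappa\,2^{-g/\kappa}.
$$

The sum over $I$ then factors over the coordinates, and

$$
1\le2\kappa\sum_{a\in V}\left(\frac{2+2^{-1/\kappa}}3\right)^{|J_a|}\le2\kappa\sum_{a\in V}e^{-|J_a|/(6\kappa)},
$$

where we used $2^{-1/\kappa}\le1-1/(2\kappa)$. ∎

For the second lemma, consider a rooted tree in which every internal node has at least two children. We identify a node with the set of leaves below it. Suppose that for each internal node $S$ and each $j\in[M]$, every child of $S$ carries a *$j$-label*. Two leaves are *$j$-linked* if, at their lowest common ancestor, the two children containing them have the same $j$-label.

*Lemma 2:* Suppose that any $m$ children of any one node satisfy

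$$
\sum_{j=1}^M\big(m-\text{number of their distinct }j\text{-labels}\big)\le C_0\,m\log m.
$$

Then the $n$ leaves can be ordered so that there are at most $2C_0n\log n$ pairs (leaf, $j$) in which the leaf is $j$-linked to an earlier leaf.

*Proof:* Order the children $S_1,S_2,\dots$ of each node $S$ by nonincreasing size, and order the leaves lexicographically. Let $u_a$ count the indices $j$ for which $S_a$ has the $j$-label of an earlier child. Since $m!\ge m^{m/2}$, we have $\sum_{a\le m}u_a\le2C_0\sum_{a\le m}\log a$ for every $m$. Summation by parts and the inequality $a\le|S|/|S_a|$ yield

$$
\sum_au_a|S_a|\le2C_0\sum_a|S_a|\log\frac{|S|}{|S_a|}.
$$

The sum of the left sides over all nodes bounds the number of pairs. The sum of the right sides telescopes to $2C_0n\log n$. ∎

### B. Functions of One Variable

Let $\mathbb K$ be algebraically closed of characteristic zero, and let $s_1,\dots,s_M\in\mathbb K$ be algebraically independent over $\mathbb Q$. Let $\mathbb E$ be an algebraic closure of $\mathbb K(s)$. For each $j$, fix an embedding of $\mathbb E$, over $\mathbb K(s)$, into the Puiseux series in $s-s_j$. This defines a place $g\mapsto g(s_j)\in\mathbb K\cup\{\infty\}$.

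*Lemma 3:* Let $g_1,\dots,g_m\in\mathbb E$ be distinct, each a root of a nonzero polynomial in $\mathbb K[s,y]$ of degree at most $\delta$. Then

$$
\sum_{j=1}^M\big(m-|\{g_1(s_j),\dots,g_m(s_j)\}|\big)\le C(\delta)\,m\log m.\tag{4}
$$

*Proof:* Assume $m\ge2$. Let $Q_a$ be the irreducible polynomial of $g_a$, and let $\Gamma_a\triangleq\{Q_a=0,\ \partial_yQ_a\ne0\}\subset\mathbb K^2$. Call $a$ *regular at $j$* if $\xi_{aj}\triangleq(s_j,g_a(s_j))$ lies in $\Gamma_a$. Otherwise $s_j$ is a root of the resultant in $y$ of $Q_a$ and $\partial_yQ_a$, which is nonzero and has degree at most $2\delta^2$. The irregular pairs therefore contribute at most $2\delta^2m$ to (4).

If $a$ is regular at $j$, then $g_a$ is a power series in $s-s_j$, and it is the only root of $Q_a$ with its constant term. Two regular functions with equal values thus lie on different irreducible curves. By Bézout's theorem, their difference vanishes to order at most $\delta^2$.

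For $V\subset[m]$, let $c_{j,l}(V)$ count the distinct expansions modulo $(s-s_j)^{l+1}$ among the members of $V$ that are regular at $j$. Set

$$
N_l(V)\triangleq\sum_j\big(c_{j,l+1}(V)-c_{j,l}(V)\big).
$$

The regular pairs contribute $\sum_{0\le l<\delta^2}N_l([m])$ to (4).

Fix $l<\delta^2$ and a nonempty $V$. Let $J_a$ consist of the $j$ for which, for some $b\in V$, both $a$ and $b$ are regular at $j$ and $g_a-g_b$ vanishes at $s_j$ to order exactly $l+1$. Deleting $a$ from $V$ lowers $N_l(V)$ by at most $|J_a|$. We will verify the hypotheses of Lemma 1 for these sets, with $\kappa=2\delta^4$. Successive deletions then give $N_l([m])\le6\kappa m\log(2\kappa m)$, which proves (4).

Take the derivations $D_i$ of (F1) and extend them to $\mathbb E$ with $D_is=0$. Define

$$
\mathbf b_a\triangleq\big(D_1g_a^{(l)},\dots,D_Mg_a^{(l)}\big),
$$

where $g^{(l)}$ is the $l$-th derivative in $s$. Each implicit differentiation of an expression $P(s,g_a)/(\partial_yQ_a)^e$ raises $e$ by two and the degree of the numerator by at most $2\delta-2$. So the entries of $\mathbf b_a$ are rational functions on $\Gamma_a$ with common denominator $(\partial_yQ_a)^{2l+2}$. The numerators and this denominator have degree at most $2\delta^3$. Bézout's theorem gives the first hypothesis.

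For the second, consider the derivation of Puiseux series in $s-s_j$ that applies $D_i$ to the coefficients and subtracts $\mathbf 1_{i=j}\,d/ds$. It agrees with $D_i$ on $\mathbb K$ and annihilates $s=s_j+(s-s_j)$. By uniqueness it agrees with $D_i$ on $\mathbb E$. Hence, whenever $h\in\mathbb E$ expands as a power series,

$$
(D_ih)(s_j)=D_i\big(h(s_j)\big)-\mathbf 1_{i=j}\,h'(s_j).\tag{5}
$$

For $j\in J_a$ and the corresponding $b$, the function $h=g_a^{(l)}-g_b^{(l)}$ has $h(s_j)=0$ and $h'(s_j)\ne0$. By (5), $\mathbf b_a(\xi_{aj})$ and $\mathbf b_b(\xi_{bj})$ differ in coordinate $j$ and in no other. The points $\xi_{aj}$ are distinct because the $s_j$ are. ∎

### C. Functions of Several Variables

*Theorem 1:* For all $k,\delta\ge1$ there is a constant $C(k,\delta)$ with the following property. Let $U\subset\mathbb R^k$ be open and connected, and let $\mathbf p_1,\dots,\mathbf p_M\in U$ be generic. Then any distinct algebraic functions $F_1,\dots,F_n:U\to\mathbb C$ of degree at most $\delta$ satisfy

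$$
\sum_{j=1}^M\big(n-|\{F_1(\mathbf p_j),\dots,F_n(\mathbf p_j)\}|\big)\le C(k,\delta)\,n\log n.\tag{6}
$$

*Proof:* See Appendix A. ∎

*Remark 1:* The functions may be chosen after the points, and the bound does not depend on $M$. Its order is optimal. For $k=1$ and almost every $\lambda_1,\dots,\lambda_M$, the $n=2^M$ functions $\sum_{j\in I}\lambda_j(r-p_j)$, $I\subset[M]$, are distinct and take at most $n/2$ values at each $p_j$.

*Corollary 1:* Let a sensor at $\mathbf p\in\mathbb R^k$ read $F_\theta(\mathbf p)$ from an object $\theta$, and let $\mathbf p_1,\dots,\mathbf p_M$ be generic. Suppose that for every finite set of objects, the functions $F_\theta$ satisfy the hypotheses of Theorem 1 with a fixed $\delta$. If $M>2C(k,\delta)\log(2K)$, then no two complex measures, each supported on at most $K$ objects, have the same images under all the maps $\theta\mapsto F_\theta(\mathbf p_j)$.

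*Proof:* Suppose that the difference of two such measures has $n\ge1$ atoms and zero images. At every sensor each reading is then shared by at least two atoms. The left side of (6) is at least $Mn/2$, while $n\le2K$. ∎

*Remark 2:* Corollary 1 covers ranges, planar bearings and arrival times with unknown emission times. For generic sensors it replaces the $2K+1$ of [4] by $\mathcal O(\log K)$. Linear projections in a fixed dimension are also a special case, although the dependence on the dimension is better in [9]. Our constants are large and have not been optimized.

## V. PERFORMANCE OF DISTRIBUTED MIMO RADARS

In this section and the next, $M\triangleq\max(M_t,M_r)$. Since (1) is symmetric in the two antennas, we may assume that $M=M_r$. We assume that the receivers are generic, while the transmitters may be anywhere. Set $C_1\triangleq C(d,8)$.

### A. Uniform Identifiability

*Lemma 4:* Let $Z$ be a set of $n\ge1$ states. There are at most $2C_1M_t\,n\log n$ pairs (state, path) for which the state shares its echo with another state of $Z$.

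*Proof:* Fix a transmitter $i$, and let $F_\theta(\mathbf r)$ be (1) with $\mathbf r$ in place of $\mathbf r_j$. These functions are analytic outside the locations of $Z$, and this domain is connected because $d\ge2$. With $\rho\triangleq\|\mathbf r-\mathbf x\|$ and a number $\alpha$ independent of $\mathbf r$,

$$
F_\theta(\mathbf r)=\alpha+\rho+\mathrm i\langle\mathbf v,\mathbf r-\mathbf x\rangle/\rho.\tag{7}
$$

So $F_\theta$ is a root of $\rho^2(y-\alpha)^2-(\rho^2+\mathrm i\langle\mathbf v,\mathbf r-\mathbf x\rangle)^2$, which has degree four. The real part of $F_\theta$ determines $\mathbf x$, and the imaginary part then determines $\mathbf v$. Hence Theorem 1 applies. The number of states with a shared echo on path $(ij)$ is at most twice the $j$-th term of (6). Summing over $j$ and $i$ completes the proof. ∎

Call a state *consistent* if its echo lies in $\mathcal E_{ij}$ for at least $\gamma M_tM_r$ paths. A *ghost* is a consistent state that is not a target.

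*Theorem 2:* Let the $M$ antennas of the larger group be generic, let $K\ge1$, and suppose that

$$
\gamma M>4C_1\log(2K).\tag{8}
$$

Then the following hold for every scene $X$ with at most $K$ targets.

1. There are at most $4C_1K\log(2K)/(\gamma M)<K$ ghosts.
2. If $X$ is $\gamma$-resolved, then every $\gamma$-resolved scene with the same echo lists, of any size, has the same targets.

In particular, $K^*(\gamma)\ge\frac12e^{\gamma M/(4C_1)}-1$.

*Proof:* Let $G$ be a set of at most $K$ ghosts. Each shares its echo with a target on at least $\gamma M_tM$ paths. Lemma 4, applied to $X\cup G$, gives

$$
\gamma M|G|\le4C_1K\log(2K).
$$

By (8), $|G|<K$. So there are fewer than $K$ ghosts, and we may take $G$ to contain all of them.

Now let $X$ and $Y$ be $\gamma$-resolved with the same lists. The targets of $Y$ are consistent, so $|X\cup Y|<2K$. Let $Z\triangleq(X\setminus Y)\cup(Y\setminus X)$.

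If $\theta\in X\setminus Y$ is clear on a path, its echo is in the list and is therefore the echo of some $\theta'\in Y$. Since $\theta$ is clear, $\theta'\notin X$. The same holds with $X$ and $Y$ exchanged. Thus every state of $Z$ shares its echo within $Z$ on at least $\gamma M_tM$ paths. Lemma 4 and (8) force $Z=\emptyset$. ∎

*Remark 3:* If each target has the same nonzero gain on all paths, Corollary 1 gives uniqueness for $M>2C_1\log(2K)$ without assuming any clear paths.

### B. Stability

*Proposition 1:* Assume the hypotheses of Theorem 2, and let $\Omega$ be a compact set of states. There is a constant $H$, depending on the placement, $\Omega$, $K$ and $\gamma$, such that the following holds for all $\Delta>0$.

Let $X,Y\subset\Omega$ be $(\gamma,H\Delta)$-resolved scenes with at most $K$ targets each. Suppose that on every path, each entry of either echo list is within $\Delta$ of an entry of the other. Then each target of either scene is within $H\Delta$ of a target of the other.

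*Proof:* Suppose that there is a counterexample $(X_H,Y_H,\Delta_H)$ for each $H=3,4,\dots$. Pass to a subsequence along which the targets can be labeled so that:

- the sizes of the scenes and the $H\Delta_H$-clear paths of each target are fixed;
- every target converges;
- all ratios among $\Delta_H$ and the nonzero distances between targets converge in $[0,\infty]$.

We drop the index $H$, and take further subsequences as needed. Let $Z$ consist of the targets whose distance from the other scene, divided by $\Delta$, tends to infinity. It is nonempty, and we may assume that $|Z\cap X|\ge|Z|/2$.

Let $\theta\in Z\cap X$ be $H\Delta$-clear on a path. Match it to a target $\theta'\in Y$, fixed along the sequence, whose echo is within $\Delta$ of its own. We claim that $\theta'\in Z$. Otherwise $\theta'$ is within $\mathcal O(\Delta)$ of a target of $X$ other than $\theta$. Since (1) is Lipschitz on $\Omega$, the echo of that target is within $\mathcal O(\Delta)$ of the echo of $\theta$, which is impossible for large $H$.

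On each path the matched pairs are disjoint, because $H>2$. Some transmitter $i$ accounts for at least $\gamma M|Z|/2$ matched pairs. We use the functions (7) of that transmitter.

Build a tree on $Z$ as follows. If a node has diameter $\lambda$, its children are its classes under the relation "distance $o(\lambda)$". We assign a function $F_a$ to each child $a$.

*Case (i): $\lambda$ has a positive limit.* The children converge to distinct states $\theta_a$. Put $F_a\triangleq F_{\theta_a}$.

*Case (ii): $\lambda\to0$.* The node converges to a single state $\theta$. After subtracting one of its members and dividing by $\lambda$, its children converge to distinct vectors $\boldsymbol\xi_a$. Put $F_a\triangleq\nabla_\theta F_\theta\cdot\boldsymbol\xi_a$. By (7), $F_a=\alpha_a+P_a(\mathbf r)/\rho^3$ with $\deg P_a\le3$, so $F_a$ has degree at most eight.

The functions in Case (ii) are distinct. Indeed, the real part of $\nabla_\theta F_\theta\cdot\boldsymbol\xi$ is $-\langle\mathbf u+\mathbf w,\boldsymbol\xi_{\mathbf x}\rangle$, where $\mathbf u$ is fixed and $\mathbf w=(\mathbf r-\mathbf x)/\rho$ ranges over all unit vectors. It vanishes identically only if $\boldsymbol\xi_{\mathbf x}=0$. The imaginary part is then $\langle\mathbf u+\mathbf w,\boldsymbol\xi_{\mathbf v}\rangle$, which vanishes identically only if $\boldsymbol\xi_{\mathbf v}=0$.

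Give child $a$ the $j$-label $F_a(\mathbf r_j)$. By Theorem 1, Lemma 2 applies with $C_0=C_1$. A pair matched on path $(ij)$ has echo difference at most $\Delta=o(\lambda)$, where $\lambda$ is the diameter of its lowest common ancestor. In the limit the pair is therefore $j$-linked. Counting the later member of each pair gives

$$
\gamma M|Z|/2\le2C_1|Z|\log(2K),
$$

which contradicts (8). ∎

*Remark 4:* The constant $H$ applies to all grids in $\Omega$ at once. The proof gives no numerical bound on it.

## VI. TARGET RECOVERY BY PEELING

Theorem 1 with $n=2$ shows that, for a fixed transmitter, two states have equal echoes at fewer than $d_0\triangleq\lfloor2C_1\log2\rfloor+1$ receivers. So $d_0$ echoes determine at most one state. Algorithm 1 uses this to list the consistent states. It then removes the ghosts in the manner of an erasure decoder [15].

---

**Algorithm 1** Recovery from unlabeled echoes

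**Input:** the lists $\mathcal E_{ij}$ and the fraction $\gamma$.

**Initialization:** For each transmitter, each set of $d_0$ receivers, and each choice of one entry from the corresponding lists, solve (1) for the state. Let $S$ be the set of consistent solutions, and let $T=\emptyset$.

**Iteration:** Call path $(ij)$ *free* for $\theta\in S$ if $e_{ij}(\theta)\in\mathcal E_{ij}\setminus e_{ij}(T)$.

1. Delete from $S$ every state with fewer than $\gamma M_tM_r$ free paths. If $S$ is empty, return $T$.
2. Find $\theta\in S$ with a free path on which no other state of $S$ has the same echo. Move $\theta$ to $T$ and return to step 1.

---

*Proposition 2:* Under the hypotheses of Theorem 2, Algorithm 1 returns the targets of every $\gamma$-resolved scene $X$ with $|X|\le K$. For fixed $d$, it uses a number of exact real operations polynomial in $K$ and $M$, where finding a real root of a polynomial of bounded degree counts as one operation.

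*Proof:* For some transmitter, a consistent state matches the lists at $\lceil\gamma M\rceil\ge d_0$ or more receivers. Hence the initialization finds all consistent states, and $|S|<2K$ by Theorem 2. It solves at most $M_t(MK)^{d_0}$ algebraic systems of bounded size.

We show that $T\subset X\subset S\cup T$ throughout. The clear paths of a target in $S$ are free, so step 1 deletes no target. In step 2, the selected echo is in the list and so belongs to some target. That target is neither in $T$ nor in $S\setminus\{\theta\}$, so it is $\theta$.

Step 2 is always possible. By Lemma 4 and (8), some state of $S$ shares its echo within $S$ on fewer than $\gamma M_tM_r$ paths. After step 1 that state has at least $\gamma M_tM_r$ free paths. The algorithm therefore stops with $T=X$ after at most $K+1$ iterations. ∎

## VII. AMBIGUOUS SCENES FOR ARBITRARY PLACEMENTS

*Theorem 3:* Let $N\triangleq M_t+M_r$. For every placement at distinct sites, there are two disjoint, nonempty, $\gamma$-resolved scenes with equal echo measures and at most $K$ targets each, in each of the following cases:

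1. $\gamma=1/4$ and $K=2^N$, with all targets stationary;
2. $\gamma=1/2-1/q$ and $K=q^N$, for any integer $q\ge3$;
3. $\gamma=1$ and $K=N!/2$.

*Proof:* In each case we pair, on each path, some targets of one scene with targets of the other that have the same echo. Paired targets receive gain one on that path, and all others receive gain zero. The echo measures are then equal.

*Case 1.* Let $a\triangleq\lceil M_t/2\rceil$, $b\triangleq\lceil M_r/2\rceil$ and $\boldsymbol\sigma(I,J)\triangleq\mathbf x_0+\sum_{i\in I}\mathbf t_i+\sum_{j\in J}\mathbf r_j$. Place stationary targets at

$$
X=\{\boldsymbol\sigma(I,J):|I|=a,\ |J|=b\},\qquad Y=\{-\boldsymbol\sigma(I,J):|I|=a-1,\ |J|=b-1\}.
$$

The involution $\mathbf x\mapsto\mathbf t_i+\mathbf r_j-\mathbf x$ preserves the delay on path $(ij)$. It sends a point of $X$ into $Y$ when $i\in I$ and $j\in J$. It sends a point of $Y$ into $X$ when $i\notin I$ and $j\notin J$. Each target is thus paired on at least $M_tM_r/4$ paths.

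The delay tends to infinity with $\|\mathbf x\|$, so its distinct translates are distinct functions. They are analytic outside finitely many points. For almost every $\mathbf x_0$, the delays within each scene are therefore distinct on every path, and the scenes are disjoint and avoid the antennas.

*Cases 2 and 3.* List the sites as $\mathbf q_1,\dots,\mathbf q_N$. For a location $\mathbf x$, put $\rho_a\triangleq\|\mathbf q_a-\mathbf x\|$ and $\mathbf g_a\triangleq\pm(\mathbf q_a-\mathbf x)/\rho_a$, with the plus sign for transmitters. Choose a skew-symmetric matrix $\mathbf R$ with $\mathbf R(\mathbf q_a-\mathbf q_b)\ne0$ for all $a\ne b$, and set $\omega_{ab}\triangleq\langle\mathbf R\mathbf g_a,\mathbf g_b\rangle$.

For $a<b$, $\omega_{ab}$ is a nonzero affine function of $\mathbf x$ divided by $\rho_a\rho_b$. The $\rho_a^2$ are distinct irreducible real polynomials, so the products $\rho_a\rho_b$ are linearly independent over $\mathbb R(\mathbf x)$. Hence, for almost every $\mathbf x$, the numbers $\omega_{ab}$, $a<b$, are linearly independent over $\mathbb Q$. Fix such an $\mathbf x$.

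To a word $\mathbf m\in\mathbb Z^N$ assign the state $(\mathbf x,\sum_cm_c\mathbf R\mathbf g_c)$. Taking inner products with the $\mathbf g_b$ shows that distinct words give distinct states. On the path from transmitter $a$ to receiver $b$, the Doppler term is

$$
-(m_a+m_b)\,\omega_{ab}+\sum_{c\ne a,b}m_c(\omega_{ca}-\omega_{cb}).
$$

So two different rearrangements of one word have the same echo on this path exactly when they differ by exchanging positions $a$ and $b$.

For Case 3, take a word with $N$ distinct letters. Let $X$ and $Y$ be its even and odd rearrangements.

For Case 2, take a word in $q$ letters, each used at most $\lceil N/q\rceil$ times. In any rearrangement, an antenna of the smaller group has the same letter as fewer than $N/q\le2\max(M_t,M_r)/q$ antennas of the larger group. Thus every rearrangement has a partner on at least a fraction $1-2/q$ of the paths. Let $(X,Y)$ be a maximum cut of the resulting graph. Every vertex has at least half of its partners on the other side. ∎

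*Remark 5:* For fixed $0<\gamma<1/2$ and fixed $d$, Theorems 2 and 3 give

$$
\log K^*(\gamma)=\Theta(M_t+M_r)
$$

for almost every placement, as $M_t+M_r\to\infty$. For $1/2\le\gamma\le1$, the two bounds on $\log K^*(\gamma)$ differ by a factor of order $\log(M_t+M_r)$. We have not closed this gap.

The next result shows that Corollary 1 is also nearly optimal for the planar range sensors of [4]. At least order $\log K/\log\log K$ of them are needed to determine all multisets of $K$ points.

*Proposition 3:* Let $m\ge2$ be even and let $p_1,\dots,p_m\in\mathbb C$ be distinct. There are two different multisets of $m!/2$ points that have the same multiset of distances to each $p_j$.

*Proof:* Let $\zeta\triangleq e^{2\pi\mathrm i/(m+1)}$. For each permutation $\sigma$ of $\mathbb Z/(m+1)$ fixing $0$, put $z_\sigma\triangleq-\sum_{l=1}^m\zeta^{\sigma(l)}p_l$. Take the points of the even and of the odd permutations.

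Given $j$, let $\tau$ exchange $0$ and $j$, and set $\sigma'(l)\triangleq\sigma(\tau(l))-\sigma(j)$. The map $\sigma\mapsto\sigma'$ is an involution. It reverses parity, because cyclic shifts of an odd number of elements are even. Moreover,

$$
z_{\sigma'}-p_j=\zeta^{-\sigma(j)}(z_\sigma-p_j),
$$

so the distances agree.

Finally, $\sum_\sigma\operatorname{sgn}(\sigma)e^{-\lambda z_\sigma}=\det[e^{\lambda\zeta^lp_j}]_{j,l=1}^m$. The coefficient of $\lambda^{m(m-1)/2}$ is a nonzero multiple of the product of the Vandermonde determinants of the $p_j$ and of the $\zeta^l$. Hence the multisets differ. ∎

## VIII. CONCLUSIONS

We have shown that $n$ distinct algebraic functions of bounded degree have $\mathcal O(n\log n)$ coincidences at generic points. For distributed MIMO radar with exact echoes, it follows that $\mathcal O(\gamma^{-1}\log K)$ generically placed antennas identify every $\gamma$-resolved scene of $K$ moving targets. For fixed $\gamma<1/2$, the logarithmic order is necessary for every placement. The exact order for $\gamma\ge1/2$ and explicit bounds on the stability constant remain open.

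## APPENDIX A
## PROOF OF THEOREM 1

Assume $n\ge2$. The analytic functions on $U$ form an integral domain, so we may regard the $F_a$ as elements of an algebraic closure $\mathbb L$ of $\mathbb C(\mathbf r)$. Let $\Phi\subset\mathbb L$ be the set of all roots of their irreducible polynomials in $\mathbb C[\mathbf r,y]$. Then $n\le|\Phi|\le\delta n$.

Put $B\triangleq2\delta^2+1$. If $F,F'\in\Phi$ have polynomials $Q,Q'$, then $F-F'$ is a root of the resultant in $w$ of $Q(\mathbf r,y+w)$ and $Q'(\mathbf r,w)$. This resultant is nonzero and has degree less than $B$.

*Step 1: Moving the sensors onto a curve.* Let $s_1,\dots,s_M$ be indeterminates and let $\mathbb K$ be an algebraic closure of $\mathbb Q(s_1,\dots,s_M)$. Take $\mathbb E$ as in Section IV-B, and set $\Lambda(s)\triangleq(s,s^B,\dots,s^{B^{k-1}})$.

By genericity and (F2), the assignment $\mathbf p_j\mapsto\Lambda(s_j)$ extends to a place $\mathbb C\to\mathbb K\cup\{\infty\}$. Let $\mathcal V$ be its valuation ring. Applying this place to coefficients and substituting $\mathbf r=\Lambda(s)$ gives a homomorphism $\mathcal V[\mathbf r]\to\mathbb K[s]$. Extend it to a place $\varphi:\mathbb L\to\mathbb E\cup\{\infty\}$. Write $|\cdot|_\varphi$ for its multiplicative valuation, so that $|G|_\varphi\le1$ means that $\varphi(G)$ is finite, and $|G|_\varphi<1$ means that $\varphi(G)=0$.

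Let $W\in\mathbb C[\mathbf r,y]$ be nonzero of degree less than $B$. We *normalize* it by dividing by a coefficient of largest valuation. The substitution $\mathbf r=\Lambda(s)$ keeps its monomials distinct. Hence its image $\varphi(W)\in\mathbb K[s,y]$ is nonzero and has degree less than $B^k$. This has two consequences.

- **(P1)** A nonzero polynomial in $\mathbf r$ of degree less than $B$ vanishes at fewer than $B^k$ of the $\mathbf p_j$. Indeed, its normalized image vanishes at the corresponding $s_j$.
- **(P2)** If $G\ne0$ is a root of such a $W=\sum_lW_l(\mathbf r)y^l$, then $|G|_\varphi=|\lambda|_\varphi$ for some $\lambda\in\mathbb C\setminus\{0\}$. Indeed, each nonzero $W_l$ has the valuation of a complex number, and two nonzero terms $W_lG^l$ must have equal valuation. It remains to extract a root in $\mathbb C$.

*Step 2: Compatible evaluations.* Write $\varphi_j$ for the composite place $G\mapsto\varphi(G)(s_j)$. We construct rings $\mathcal R_j$ with $\mathcal V[\mathbf r]\subset\mathcal R_j\subset\mathbb L$, and places $\pi_j:\mathbb L\to\mathbb C\cup\{\infty\}$ that fix $\mathbb C$ and send $\mathbf r$ to $\mathbf p_j$, with the following properties.

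- **(P3)** The place $\varphi_j$ is finite on $\mathcal R_j$. If $G\in\mathcal R_j$ and $\pi_j(G)=0$, then $\varphi_j(G)=0$.
- **(P4)** If $|G|_\varphi\le1$ and $G$ is a root of a nonzero $W\in\mathbb C[\mathbf r,y]$ of degree less than $B$, then $G\in\mathcal R_j$ for all but at most $B^k$ indices $j$.

Let $\mathcal R$ be the integral closure of $\mathcal V[\mathbf r]$ in $\mathbb L$. By (F2), $\varphi_j$ is finite on $\mathcal R$. Let $\mathfrak n_j$ be its kernel there, and let $\mathcal R_j$ be the localization of $\mathcal R$ at $\mathfrak n_j$. This ring is integrally closed in $\mathbb L$, and its units are its elements with $\varphi_j\ne0$.

The ideal $\mathfrak n_j$ contains the prime $(\mathbf r-\mathbf p_j)$ of $\mathcal V[\mathbf r]$. By (F3), some prime $\mathfrak p_j\subset\mathfrak n_j$ lies over it. The domain $\mathcal R/\mathfrak p_j$ is integral over $\mathcal V$, so it embeds in $\mathbb C$ over $\mathcal V$. Extend the resulting map $\mathcal R\to\mathbb C$ to a place $\pi_j$. The inclusion $\mathfrak p_j\subset\mathfrak n_j$ gives (P3).

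For (P4), normalize $W=\sum_{l\le m}W_ly^l$, and let $l_0$ be the degree of $\varphi(W)$ in $y$. Exclude the fewer than $B^k$ indices $j$ with $\varphi_j(W_{l_0})=0$. For any other $j$, the coefficient $W_{l_0}$ is a unit of $\mathcal R_j$.

If $m>l_0$, then $W_mG$ is integral over $\mathcal R_j$ and so belongs to it. Also $\varphi(W_mG)=0$. We may therefore remove the top term and replace $W_{m-1}$ by $W_{m-1}+W_mG$. This keeps $G$ as a root and leaves $\varphi(W)$ unchanged. Repeating the operation gives an equation for $G$ over $\mathcal R_j$ whose leading coefficient is a unit. Hence $G\in\mathcal R_j$.

*Step 3: A tree on $\Phi$.* Let $S\subset\Phi$ have at least two elements. By (P2), choose $\lambda_S\in\mathbb C$ with

$$
|\lambda_S|_\varphi=\max_{F,F'\in S}|F-F'|_\varphi.
$$

The children of $S$ are the classes of the equivalence relation $|F-F'|_\varphi<|\lambda_S|_\varphi$. Starting from $\Phi$, this defines a tree. Select a largest child at each node. The *leader* $F_S$ is the leaf reached from $S$ by following the selected children. For $F\in S$, set

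$$
G_{S,F}\triangleq(F-F_S)/\lambda_S.
$$

The element $\varphi(G_{S,F})\in\mathbb E$ depends only on the child containing $F$, and different children give different elements. By Step 1, each is a root of a nonzero polynomial of degree less than $B^k$. Give that child the $j$-label $\varphi_j(G_{S,F})$. By Lemma 3, the hypothesis of Lemma 2 holds with $C_0=C(B^k)$. Order $\Phi$ as in Lemma 2.

Call $(F,j)$ *good* if $G_{S,F}\in\mathcal R_j$ for every internal node $S$ containing $F$. On the path from $F$ to the root, the leader changes only when the size of the node at least doubles. So at most $1+\log_2|\Phi|$ leaders occur.

Among the internal nodes on this path with a given leader, it suffices to test the smallest one. For the others, $G_{S,F}$ is obtained by multiplying by an element of $\mathcal V$. By (P4), the number of pairs that are not good is therefore at most

$$
B^k|\Phi|\,(1+\log_2|\Phi|).\tag{9}
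$$

Suppose that $F\ne F'$, that $(F,j)$ and $(F',j)$ are good, and that $\pi_j(F)=\pi_j(F')\ne\infty$. Let $S$ be their lowest common ancestor. Then $G_{S,F}-G_{S,F'}=(F-F')/\lambda_S$ lies in $\mathcal R_j$ and is annihilated by $\pi_j$. By (P3), $F$ and $F'$ are $j$-linked.

*Step 4: Counting.* Let $\Phi_j\subset\Phi$ consist of the roots of those irreducible polynomials whose leading coefficient in $y$ is nonzero at $\mathbf p_j$. By (P1),

$$
\sum_j|\Phi\setminus\Phi_j|\le B^k|\Phi|.\tag{10}
$$

Let $\pi$ be any place that fixes $\mathbb C$ and sends $\mathbf r$ to $\mathbf p_j$. For such a polynomial $Q=A(\mathbf r)\prod_F(y-F)$, the place $\pi$ is finite on the roots, and

$$
Q(\mathbf p_j,y)=A(\mathbf p_j)\prod_F\big(y-\pi(F)\big).
$$

Thus the set $\pi(\Phi_j)$ does not depend on $\pi$. By (F2), evaluation of the analytic functions $F_a$ at $\mathbf p_j$ extends to one such place, and $\pi_j$ is another. It follows that

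$$
n-|\{F_1(\mathbf p_j),\dots,F_n(\mathbf p_j)\}|\le|\Phi\setminus\Phi_j|+\big(|\Phi_j|-|\pi_j(\Phi_j)|\big).
$$

By Step 3, the last bracket is at most the number of $F$ for which $(F,j)$ is not good, plus the number of $F$ that are $j$-linked to an earlier leaf. Sum over $j$ and apply (9), (10) and Lemma 2. The left side of (6) is then at most

$$
B^k|\Phi|\,(2+\log_2|\Phi|)+2C(B^k)\,|\Phi|\log|\Phi|.
$$

Since $2\le n\le|\Phi|\le\delta n$, this proves (6). ∎
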